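# Ordering random order statistics of dependent heterogeneous samples: a rigidity theorem and the Archimedean classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z_1,Z_2,\ldots$ be an infinite exchangeable sequence with finite variance. Suppose that adding unequal constants to its terms always makes every order statistic larger in the dispersive order. We prove that the sequence must be i.i.d. up to one common random shift. We then determine all completely monotone Archimedean models with dependent terms and smooth margins that have this property. For exponential margins, and hence for Kumaraswamy generalized samples with unequal outer shape parameters, the survival copula must be Gumbel with $\theta=1$ or $\theta\ge2$. In these cases the comparison also holds for every order statistic of a random subsample of random size. For the random minimum alone, all Gumbel and Joe survival copulas are admissible, and a dual result holds for the random maximum. In these models we obtain exact thresholds for usual stochastic comparison with a homogeneous sample. Under shape conditions that cannot be dropped, the same thresholds are exact for the hazard rate and reversed hazard rate orders.

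## 1. Introduction

Let $X_1,\ldots,X_n$ be the lifetimes of $n$ units, of which a random number $N$ are put to use. The first and last failure times among the units in use are the random minimum $X_{1:N}$ and the random maximum $X_{N:N}$. Intermediate failure times describe $k$-out-of-$N$ systems. When the units are dependent and unequal, these distributions are unwieldy, and one would like to compare them with those of identical units.

For i.i.d. observations, random extremes were compared by Shaked and Wong (1997) and Bartoszewicz (2001). Kundu et al. (2024) treated independent non-identical observations, and proposed the case of $k$-out-of-$N$ systems as a problem. For fixed sample size, Bon and Păltănea (2006) found when an order statistic of independent heterogeneous exponentials stochastically dominates its homogeneous counterpart. Kochar and Xu (2009) for the maximum, and Yu (2016) for every order statistic, showed that the heterogeneous statistic is always larger in the star order. This single-crossing property is what converts a stochastic comparison into a hazard rate comparison. For extremes of fixed-size Archimedean samples, sufficient conditions are given by Li and Fang (2015), Fang et al. (2016) and Li and Li (2019). For recent work on dependent systems, see Arab et al. (2026) and Torrado (2026).

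The Kumaraswamy generalized law $\text{Kw-G}(\alpha,\gamma;G)$ has survival function $(1-G^\alpha)^\gamma$. Das and Balakrishnan (2025) studied random extremes of Archimedean Kw-G samples. For dependent samples of random size they considered the usual stochastic order, and left the hazard rate, reversed hazard rate and likelihood ratio orders open.

Here we ask which dependence structures are compatible with the single-crossing property. All comparisons are between a heterogeneous and a homogeneous sample with the same copula and the same bounded sample size distribution.

- Theorem 3.1 assumes no copula family. For an infinite exchangeable sequence with finite variance, the property can hold for all order statistics only if the dependence is a common random shift. On the lifetime scale, this is a common random scale factor.
- Theorems 3.2 and 3.3 give necessary and sufficient conditions for completely monotone Archimedean models with smooth margins. For exponential margins there is a gap: Yu's theorem fails for Gumbel survival copulas with $1<\theta<2$, and holds again, even with random sample size, for $\theta\ge2$.
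- Theorems 3.4–3.6 treat random extremes and give exact thresholds. Under the stated shape conditions, they answer the hazard rate and reversed hazard rate questions, each in one direction, for Gumbel and Joe dependence.

Section 2 collects the definitions and known results that we use. Section 3 contains the theorems, Section 4 two illustrations, and Section 5 the questions that remain. Throughout, monotonicity is meant in the weak sense.

## 2. Preliminaries

We write $F$, $\bar F$, $f$, $r=f/\bar F$ and $\tilde r=f/F$ for the distribution, survival, density, hazard rate and reversed hazard rate functions. Quantile functions are left-continuous. A law is *smooth* if it has a positive $C^1$ density on $\mathbb R$.

The relations $Y\le_{st}X$, $Y\le_{hr}X$ and $Y\le_{rh}X$ mean, respectively, that $\bar F_Y\le\bar F_X$, that $\bar F_X/\bar F_Y$ increases, and that $F_X/F_Y$ increases. We write $Y\le_{disp}X$ if $F_X^{-1}-F_Y^{-1}$ increases. For positive variables, the star order $Y\le_*X$ means $\log Y\le_{disp}\log X$.

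The dispersive order ignores translations, is preserved by common affine maps and by weak limits, and orders variances (Shaked and Shanthikumar, 2007, Section 3.B). For smooth laws,
$$Y\le_{disp}X\iff f_X(t)\le f_Y(t')\ \text{ whenever }F_X(t)=F_Y(t').\tag{2.1}$$
Also, $f\circ F^{-1}$ has derivative $(\log f)'(z)$ at the point $F(z)$. It is therefore concave exactly when $f$ is log-concave.

We shall use three known theorems.

**Theorem 2.1** (Klaassen, 1985; see also Lewis and Thompson, 1981). *The following are equivalent.*

1. *$T$ is constant or has a log-concave density.*
2. *$T\le_{disp}T+V$ for every $V$ independent of $T$.*
3. *$Y\le_{disp}X$ implies $T+Y\le_{disp}T+X$ for all $X,Y$ independent of $T$.*

**Theorem 2.2** (Yu, 2016, Theorem 2). *Let $X_1,\ldots,X_n$ be independent exponentials and let $Y_1,\ldots,Y_n$ be i.i.d. exponentials. Then $Y_{k:n}\le_*X_{k:n}$ for $1\le k\le n$.*

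**Theorem 2.3** (Simon, 2011). *Let $\mathbb Ee^{-sW}=\exp(-s^{1/\theta})$ with $\theta>1$. Then $\log W$ has a log-concave density if and only if $\theta\ge2$.*

Let $e_j$ denote the elementary symmetric polynomials in $n$ positive variables. The sequence $e_j/\binom nj$ is log-concave in $j$ (Newton), and its $j$th root decreases in $j$ (Maclaurin). The integral of a log-concave function over a half-line, when finite, is log-concave in the endpoint. A positive log-concave function on $\mathbb R$ that is not integrable at $+\infty$ is increasing.

An Archimedean generator that is valid in all dimensions is completely monotone. Thus $\psi(s)=\mathbb Ee^{-sW}$ for a positive random variable $W$, and all our generators are of this kind. Put $\phi=\psi^{-1}$. A sequence with smooth margin $F$ and this survival copula can be realized as
$$Z_i=g^{-1}(E_i/W),\qquad g=\phi\circ\bar F,\tag{2.2}$$
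where the $E_i$ are i.i.d. standard exponentials independent of $W$ (Marshall and Olkin, 1988). A constant $W$ gives independence. The Gumbel and Joe generators are, respectively,
$$\psi(s)=\exp(-s^{1/\theta})\quad\text{and}\quad\psi(s)=1-(1-e^{-s})^{1/\theta},\qquad\theta\ge1.$$

## 3. Main results

Let $Z_1,Z_2,\ldots$ be an infinite exchangeable sequence. For $\mu\in\mathbb R^n$, put $Z_i^\mu=Z_i+\mu_i$. We study the following properties.

- **(F)** $Z_{k:n}\le_{disp}Z^\mu_{k:n}$ for all $n$, all $\mu$ and every fixed $k\le n$.
- **(R)** $Z_{K:n}\le_{disp}Z^\mu_{K:n}$ for all $n$, all $\mu$ and every random $K\in\{1,\ldots,n\}$ independent of the sequence.

Both are invariant under $Z\mapsto-Z$. Random sample sizes enter as follows.

**Assumption 3.1.** The $n$ units are enrolled one at a time, and $S_m$ is the set of the first $m$ enrolled. The sample is $S_N$, where $N\in\{1,\ldots,n\}$. The variable $N$, the enrolment order and the observations are independent. In the *random design*, the order is a uniform permutation. In the *ordered design*, $S_m=\{1,\ldots,m\}$, with $\mu_i$ decreasing in $i$ for minima and increasing in $i$ for maxima.

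In the random design, the ranks of the sampled units form a uniform $N$-subset of $\{1,\ldots,n\}$, whatever the observed values. The minimum, the maximum, or the $k$th smallest sampled value (if $N\ge k$) is therefore $Z^\mu_{K:n}$ for an independent $K$ whose law does not involve $\mu$. So (R) covers all these statistics.

To see the connection with Kw-G samples, let $G$ be a continuous, strictly increasing distribution function on $(0,\infty)$, and put $\tau=-\log(1-G^\alpha)$. If $X_i\sim\text{Kw-G}(\alpha,\gamma_i;G)$, then
$$\log\tau(X_i)=Z_i-\log\gamma_i,\qquad e^{Z_i}\text{ standard exponential}.\tag{3.1}$$

We begin with an infinitesimal version of Theorem 2.1.

**Lemma 3.1.** *Let $T$ be nonconstant with finite variance. Let $\eta_j$ be independent of $T$, with mean zero and variance $\sigma_j^2\in(0,\infty)$, and suppose that*
$$\sigma_j^{-2}\,\mathbb E[\eta_j^2;\,|\eta_j|>\epsilon]\to0\quad\text{for every }\epsilon>0.\tag{3.2}$$
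*If $T\le_{disp}T+\eta_j$ for all $j$, then $T$ has a log-concave density.*

*Proof.* Condition (3.2) implies $\sigma_j\to0$. Let $Q$ be the quantile function of $T$, and write that of $T+\eta_j$ as $Q+\sigma_j^2D_j$. Then $D_j$ is increasing and $\int_0^1D_j=0$. Comparing variances gives $\operatorname{Cov}(Q,D_j)\le1/2$ under Lebesgue measure on $(0,1)$.

Since $p\wedge p'-pp'\ge p(1-p)p'(1-p')$, we have
$$\operatorname{Cov}(Q,D_j)=\iint(p\wedge p'-pp')\,dQ(p')\,dD_j(p)\ge\int p'(1-p')\,dQ(p')\int p(1-p)\,dD_j(p).$$
The first factor on the right is positive. The second equals $\frac12\iint|D_j(p)-D_j(p')|\,dp\,dp'$, which is at least $\frac12\int|D_j|$. Hence $\int|D_j|\le C$ for all $j$. Being monotone, the $D_j$ are uniformly bounded on compact subsets of $(0,1)$. Along a subsequence, they converge pointwise to an increasing function $D$.

Let $\chi\in C_c^\infty(\mathbb R)$ have primitive $\Xi$. Taylor's formula and (3.2) give
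$$\tfrac12\mathbb E\chi'(T)=\lim_j\frac{\mathbb E\,\Xi(T+\eta_j)-\mathbb E\,\Xi(T)}{\sigma_j^2}=\lim_j\int_0^1\frac{\Xi(Q+\sigma_j^2D_j)-\Xi(Q)}{\sigma_j^2}\,dp.\tag{3.3}$$
The last integral is at most $C\|\chi\|_\infty$ in absolute value. So the distributional derivative of the law of $T$ is a finite measure, and $T$ has a density $f_T$.

Let $J$ be the interior of the convex hull of the support of $T$, and take $\chi$ supported in $J$. For large $j$, the last integrand in (3.3) vanishes outside a fixed compact subset of $(0,1)$. Bounded convergence then yields
$$\tfrac12\int\chi'f_T=\int_0^1\chi(Q)D\,dp=\int\chi\,(D\circ F_T)\,f_T.$$
Thus $f_T'=-2(D\circ F_T)f_T$ on $J$ in the sense of distributions. It follows that $f_T$ is proportional to $\exp(-2\int D\circ F_T)$ on $J$, and this function is log-concave. ∎

The next theorem is the main structural result. Its proof uses the fact that convolution contracts the quadratic Wasserstein distance. That contraction is classical, and its equality case has been studied before; see, for example, Li (2025). What we use here is that (F) forces the opposite inequality on average.

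**Theorem 3.1.** *Let $Z_1,Z_2,\ldots$ be an infinite exchangeable sequence.*

*(a) If $Z_1$ has finite variance and (F) holds, then*
$$Z_i=T+\xi_i,\quad\text{with the }\xi_i\text{ i.i.d. and independent of }T.\tag{3.4}$$
*If, in addition, $\xi_1$ has a positive continuous density near its median, then $T$ is constant or has a log-concave density.*

*(b) If (R) holds, then (3.4) holds without any moment assumption, and each of $T$ and $\xi_1$ is constant or has a log-concave density.*

*Proof.* By de Finetti's theorem, the $Z_i$ are conditionally i.i.d. given a random law $\Pi$. Let $Q$ be the quantile function of $\Pi$. For a law $\nu$ with a positive density on $\mathbb R$, let $Q_\nu$ be the quantile function of $\Pi*\nu$.

*Step 1: large samples.* Choose constants $\mu_1,\mu_2,\ldots$ whose empirical laws converge to $\nu$. By the strong law, applied conditionally on $\Pi$, the empirical laws of the $Z_i$ and the $Z_i^\mu$ converge almost surely to $\Pi$ and $\Pi*\nu$. The latter has a continuous, strictly increasing distribution function. Hence
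$$Z_{\lceil np\rceil:n}\to Q(p),\qquad Z^\mu_{\lceil np\rceil:n}\to Q_\nu(p)\quad\text{almost surely}\tag{3.5}$$
whenever $Q$ is almost surely continuous at $p$. This excludes only countably many $p$, because $\mathbb E\arctan Q(p)$ is increasing. By (F),
$$\operatorname{Var}Q(p)\le\operatorname{Var}Q_\nu(p)\quad\text{for almost all }p.\tag{3.6}$$

*Step 2: rigidity.* Take $\nu$ standard normal. Let $\Pi'$ be an independent copy of $\Pi$, with corresponding functions $Q'$ and $Q'_\nu$; in this step, primes denote copies. Independently, let $U$ be uniform on $(0,1)$ and let $V\sim\nu$.

Given $\Pi$ and $\Pi'$, the pair
$$(Q(U)+V,\ Q'(U)+V)\tag{3.7}$$
is a coupling of $\Pi*\nu$ and $\Pi'*\nu$. The comonotone coupling is the unique minimizer of the mean squared difference, so
$$\int_0^1(Q_\nu-Q'_\nu)^2\le\int_0^1(Q-Q')^2.\tag{3.8}$$
The two sides have finite expectations $2\int\operatorname{Var}Q_\nu(p)\,dp$ and $2\int\operatorname{Var}Q(p)\,dp$. By (3.6), equality holds in (3.8) almost surely. Therefore (3.7) is comonotone.

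Let $(\tilde U,\tilde V)$ be an independent copy of $(U,V)$. Put $A=Q(U)-Q(\tilde U)$ and $A'=Q'(U)-Q'(\tilde U)$. Comonotonicity says that
$$(A+V-\tilde V)(A'+V-\tilde V)\ge0\quad\text{almost surely}.$$
The variable $V-\tilde V$ is independent of $(A,A')$ and has a positive density on $\mathbb R$. Hence $A=A'$ almost surely.

Thus $Q-\int Q$ coincides almost surely with an independent copy of itself, and so equals a nonrandom function $q$. With $T=\int Q$ and $\xi_i=Z_i-T$, we obtain (3.4).

*Step 3: the law of $T$.* Suppose that $\xi_1$ has a positive continuous density near its median $c$. For $l\ge j$, take $2l+1$ units. Shift $l-j$ of them by $L$, another $l-j$ by $-L$, and leave the rest unshifted. Applying (F) to the median and letting $L\to\infty$ gives $Z_{l+1:2l+1}\le_{disp}Z_{j+1:2j+1}$. Letting $l\to\infty$ gives
$$T\le_{disp}T+\xi_{j+1:2j+1}.$$

We check (3.2) for the centred sample medians. Their asymptotic normality gives $\liminf j\sigma_j^2>0$. For $t>c$, Chernoff's bound gives
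$$P(\xi_{j+1:2j+1}>t)\le\big(4F_\xi(t)\bar F_\xi(t)\big)^j,$$
and similarly in the left tail. The base is bounded away from $1$ on $|t-c|\ge\epsilon$ and is $O(t^{-2})$. So the truncated second moments in (3.2) decay geometrically. Lemma 3.1 now completes the proof of (a).

*Step 4: part (b).* With $K$ uniform, (R) says that $Z_1\le_{disp}Z_1+V$, where $V$ is independent and uniform on the list $\mu_1,\ldots,\mu_n$. Such laws are weakly dense. By Theorem 2.1, $Z_1$ is constant or log-concave, so it has finite variance and (3.4) holds.

Now $Q=T+q$ and $Q_\nu=T+q_\nu$, where $q_\nu$ is the quantile function of $\xi_1+V$ with $V\sim\nu$ independent. Let $p<p'$ be continuity points of $q$, and let $K$ equal $\lceil np\rceil$ or $\lceil np'\rceil$ with equal probabilities. By (R) and (3.5),
$$\operatorname{Var}T+\tfrac14\big(q(p')-q(p)\big)^2\le\operatorname{Var}T+\tfrac14\big(q_\nu(p')-q_\nu(p)\big)^2.$$
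So $\xi_1\le_{disp}\xi_1+V$ for a weakly dense set of laws $\nu$, and $\xi_1$ is constant or log-concave. In the first case, $T$ is a translate of $Z_1$. In the second, Step 3 applies. ∎

**Remark 3.1.** The theorem excludes the common-shock model $e^{Z_i}=\min\{E_0/a,\ E_i/(1-a)\}$, where $0<a<1$ and $E_0,E_1,\ldots$ are i.i.d. standard exponentials. There $\Pi$ has an atom whose mass depends on $E_0$, so $\Pi$ is not a random translate of a fixed law.

For the positive results, we need to pass from fixed to random indices. Xu and Balakrishnan (2012, Lemma 3.1) compare one log-concave law with a mixture. The next lemma allows a mixture on both sides.

**Lemma 3.2.** *For $k=1,\ldots,n$, let $A_k\le_{disp}B_k$ have smooth laws, and let $f_k$ be the density of $A_k$. Suppose that:*

*(i) each $f_k$ is log-concave, and $(\log f_k)'$ increases in $k$;*

*(ii) for all $t,t'$ there is $k_0\in\{0,\ldots,n\}$ such that $\Delta_k=F_{B_k}(t)-F_{A_k}(t')$ is nonnegative for $k\le k_0$ and nonpositive for $k>k_0$.*

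*Then $A_K\le_{disp}B_K$ for every independent index $K$.*

*Proof.* Put $p_k=P(K=k)$, and let $t,t'$ satisfy $\sum p_k\Delta_k=0$. By (2.1) and the concavity of $f_k\circ F_{A_k}^{-1}$,
$$f_{B_k}(t)\le f_k\big(F_{A_k}^{-1}(F_{B_k}(t))\big)\le f_k(t')+\ell_k\Delta_k,\qquad\ell_k=(\log f_k)'(t').$$
By (i) and (ii),
$$\sum p_k\ell_k\Delta_k=\sum p_k(\ell_k-\ell_{\max(k_0,1)})\Delta_k\le0.$$
Hence $f_{B_K}(t)\le f_{A_K}(t')$, and (2.1) applies. ∎

**Lemma 3.3.** *The logarithms of i.i.d. standard exponentials have property (R).*

*Proof.* Apply Lemma 3.2 with $A_k=Z_{k:n}$ and $B_k=Z^\mu_{k:n}$, which are ordered by Theorem 2.2. The density $f(z)=\exp(z-e^z)$ is log-concave and $f_k\propto F^{k-1}\bar F^{n-k}f$. This gives (i).

For (ii), write $\Delta_k=P(C\ge k)-P(C'\ge k)$. Here $C$ counts the $i$ with $Z_i^\mu\le t$, and $C'$ is binomial with parameters $n$ and $F(t')$. Let $o_i$ be the odds of $Z_i^\mu\le t$, and let $o$ be the odds of $Z_1\le t'$. Then
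$$\frac{P(C=j)}{P(C'=j)}\propto\frac{e_j(o_1,\ldots,o_n)}{\binom nj\,o^j},$$
which is log-concave in $j$. The set on which this ratio is at least $1$ is therefore an interval. So the sequence $\Delta_k$ rises from $\Delta_0=0$, then falls, and then rises to $\Delta_{n+1}=0$, with some phases possibly absent. This gives (ii). ∎

We can now classify the dependent Archimedean models.

**Theorem 3.2.** *Let the $Z_i$ be given by (2.2), with $W$ nonconstant and with a smooth margin of finite variance. The following are equivalent:*

*(i) property (F);*

*(ii) property (R);*

*(iii) $\bar F(z)=\psi(ce^{\lambda z})$ for some $c,\lambda>0$, and $\log W$ has a log-concave density.*

*Proof.* Under (iii), $\lambda Z_i=\log E_i-\log(cW)$. The common term $-\log(cW)$ is added to every order statistic, so Lemma 3.3 and Theorem 2.1 give (ii). Clearly (ii) implies (i).

Assume (i). By Theorem 3.1(a), almost surely
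$$\exp(-Wg(z))=\bar F_\xi(z-T)\quad\text{for all }z.\tag{3.9}$$
So $\xi_1$ has a positive continuous density, and $T$ is nonconstant. By the same theorem, $T$ has a log-concave density.

Put $h=\log g$, and let $(W',T')$ be an independent copy of $(W,T)$. By (3.9), almost surely
$$h(z+T-T')-h(z)=\log W'-\log W\quad\text{for all }z.$$
The numbers $d$ for which $h(\cdot+d)-h$ is constant form a closed subgroup of $\mathbb R$. It contains $T-T'$ almost surely, so it has positive Lebesgue measure and is all of $\mathbb R$. Since $h$ is continuous and strictly increasing, $h(z)=\lambda z+\log c$ with $\lambda>0$. The last display then shows that $\log W+\lambda T$ is constant, which gives (iii). ∎

By (3.1), the next theorem applies to Kw-G samples with common $\alpha$ and unequal $\gamma_i$.

**Theorem 3.3.** *Let the $e^{Z_i}$ be standard exponentials, and let $\psi$ be completely monotone.*

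*(a) If $\psi$ generates their survival copula, then (F) and (R) are equivalent. They hold if and only if this copula is Gumbel with $\theta=1$ or $\theta\ge2$.*

*(b) If $\psi$ generates their copula, then each of (F) and (R) holds if and only if the variables are independent.*

*Proof.* Lemma 3.3 covers independence, so let $W$ be nonconstant.

In (a), the identity $\psi(ce^{\lambda z})=\exp(-e^z)$ means that $\psi(s)=\exp(-(s/c)^{1/\lambda})$. This generates the Gumbel copula with $\theta=\lambda>1$. The result follows from Theorems 3.2 and 2.3.

In (b), apply Theorem 3.2 to the $-Z_i$. It would require $\psi(s)=1-\exp(-(s/c)^{-1/\lambda})$. This function has derivative $0$ at the origin, whereas $\psi'(0+)=-\mathbb EW<0$. ∎

More dependence structures are admissible when only the minimum is compared. Write $Z^\mu_{1:N}=\min_{i\in S_N}Z_i^\mu$, and consider the following property.

- **(M)** $Z_{1:N}\le_{disp}Z^\mu_{1:N}$ for all $n$, $N$ and $\mu$, in both designs of Assumption 3.1.

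In the model (2.2), put $\kappa(s)=-s\psi''(s)/\psi'(s)$. The minimum of $m$ unshifted terms has density $f_m=mg'|\psi'(mg)|$, so
$$(\log f_m)'=\frac{g''}{g'}-\frac{g'}{g}\,\kappa(mg).\tag{3.10}$$

**Theorem 3.4.** *Let the $Z_i$ be given by (2.2), with a smooth margin.*

*(a) If (M) holds, then $f$ and $g'$ are log-concave.*

*(b) If $g'$ and all the $f_m$ are log-concave and $\kappa$ is increasing, then (M) holds.*

*Proof.* Put $I=g'\circ g^{-1}$. This function is concave exactly when $g'$ is log-concave.

(a) Take $n=2$ in the random design. For $N\equiv1$, (2.1) says that $f\circ F^{-1}$ is midpoint concave. For $N\equiv2$, it says that $I$ is midpoint concave. Both functions are continuous, and hence concave.

(b) Fix $t,t'$, and put
$$\Sigma_m=\sum_{i\in S_m}g(t-\mu_i),\qquad y=g(t'),\qquad u_m=\mathbb E\psi(\Sigma_m),\qquad v_m=\psi(my).$$
Thus $u_m$ and $v_m$ are the survival probabilities of the shifted and unshifted minima of $m$ units, at $t$ and $t'$ respectively.

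The function $I_m=f_m\circ\bar F_m^{-1}$ is concave, where $\bar F_m=\psi(mg)$. By Jensen's inequality, used twice, the density of the shifted minimum at $t$ satisfies
$$\mathbb E\Big[|\psi'(\Sigma_m)|\sum_{i\in S_m}g'(t-\mu_i)\Big]\le\mathbb E\big[m|\psi'(\Sigma_m)|\,I(\Sigma_m/m)\big]=\mathbb EI_m(\psi(\Sigma_m))\le I_m(u_m).$$
This is the dispersive order for each fixed $m$.

We now apply Lemma 3.2 with index $k=n+1-m$. Condition (i) follows from the hypotheses and (3.10). For (ii), it suffices to show that
$$u_m\le v_m\ \Longrightarrow\ u_{m+1}\le v_{m+1}.\tag{3.11}$$
In the ordered design, this holds because $\Sigma_m/m$ is nonrandom and increases in $m$.

In the random design, put
$$a(w)=(\mathbb Ee^{-w\Sigma_m})^{1/m},\qquad b(w)=e^{-wy}.$$
Both functions decrease. We have $u_m=\mathbb Ea(W)^m$ and $v_j=\mathbb Eb(W)^j$, and Maclaurin's inequality gives $u_{m+1}\le\mathbb Ea(W)^{m+1}$. If $a\le b$ everywhere, (3.11) follows.

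Otherwise, note that $(a/b)^m$ is convex and equals $1$ at $w=0$. So there is $w_0\ge0$ such that, with $c=a(w_0)=b(w_0)$,
$$c\le a\le b\ \text{ on }[0,w_0],\qquad b\le a\le c\ \text{ on }[w_0,\infty).$$
The function $\omega(x)=x^{m+1}-(1+1/m)cx^m$ decreases on $[0,c]$ and increases afterwards. Hence $\omega(a)\le\omega(b)$ everywhere. Taking expectations gives
$$u_{m+1}-v_{m+1}\le(1+1/m)\,c\,(u_m-v_m),$$
which proves (3.11). ∎

For the Gumbel and Joe families, the necessary conditions are also sufficient.

**Theorem 3.5.** *Let the $Z_i$ have a smooth margin and a Gumbel or Joe survival copula with any $\theta\ge1$. Then (M) holds if and only if $f$ and $g'$ are log-concave. In particular, (M) holds whenever the hazard rate $r$ is log-concave.*

*Proof.* Let $f$ and $g'$ be log-concave. We verify the conditions of Theorem 3.4(b).

For Gumbel, $\kappa(s)=1-1/\theta+s^{1/\theta}/\theta$ is increasing. With $\rho=m^{1/\theta}\ge1$, the density $f_m=\rho f\bar F^{\rho-1}$ is log-concave.

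For Joe, $\kappa(s)=s+\beta s/(e^s-1)$ with $\beta=1-1/\theta$. This is increasing, because the derivative of $s/(e^s-1)$ is at least $-1/2$. By (3.10),
$$(\log f_m)'=(\log f)'-g'\,j(g),\qquad j(s)=\frac{\kappa(ms)-\kappa(s)}s\ge0.$$
Moreover,
$$j'(s)=\frac\beta4\Big(\frac1{\sinh^2(s/2)}-\frac{m^2}{\sinh^2(ms/2)}\Big)\ge0.$$
The function $g'$ is increasing, since it is log-concave and not integrable at $+\infty$. So $f_m$ is log-concave. This proves the equivalence.

Now let $r$ be log-concave, and put $R=-\log\bar F$. Then $r$ is increasing, so $R$ is convex and $f=re^{-R}$ is log-concave. Also $R$ is log-concave, being an integral of $r$. For Gumbel, $g'=\theta R^{\theta-1}r$ is therefore log-concave.

For Joe, $g=-\log(1-F^\theta)$, and
$$\frac1{g'}=\frac1r\int_0^1\big(1+v\bar F/F\big)^{\theta-1}\,dv.\tag{3.12}$$
The derivative of $\log(1+v\bar F/F)$ is $-v\tilde r/(v+(1-v)F)$. It is increasing because $\tilde r$ is decreasing. Products and mixtures of log-convex functions are log-convex, so $g'$ is log-concave. ∎

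Reflection gives the corresponding theorem for random maxima, with the copula in place of the survival copula and $\tilde r$ in place of $r$. In the model (3.1), put $x=e^z$. Then $r=x$ and $\tilde r=x/(e^x-1)$, and both are log-concave in $z$. So both versions apply.

**Remark 3.2.** Unequal inner shape parameters are also covered. If $X_i\sim\text{Kw-G}(\alpha_i,\gamma;G)$, then $-\log(-\log G(X_i))=Z_i+\log\alpha_i$. Here $-Z_i$ has distribution function $F_0^\gamma$, with $F_0(z)=1-\exp(-e^z)$. Its reversed hazard rate is log-concave for all $\gamma>0$. By (3.12), its hazard rate is log-concave for $\gamma\ge1$. Theorem 3.5 thus applies to minima for all $\gamma$, and to maxima for $\gamma\ge1$.

We now derive exact thresholds. Let $\gamma_{1:n}\le\cdots\le\gamma_{n:n}$ be the ordered parameters, and put
$$\mathcal A_\theta(l)=\Big(\frac1l\sum_{i=1}^l\gamma_{i:n}^\theta\Big)^{1/\theta},\qquad\mathcal B_\theta=\frac{\mathbb E\big(\sum_{i\in S_N}\gamma_i^\theta\big)^{1/\theta}}{\mathbb EN^{1/\theta}}.$$
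The table below also uses the following notation.

- $k_-$ and $k_+$ are the least and greatest possible values of $K$.
- $m$ is the least possible value of $N$, $\rho=m^{1/\theta}$, and $\Gamma=\prod_{i\in S_m}\gamma_i^{1/m}$.
- $\gamma_*$ is the least $\gamma_i$ that is sampled with positive probability.
- $\eta_\gamma$ is the $K$th smallest of the $E_i^{1/\theta}/\gamma_i$, and $\eta_1$ is the same with all $\gamma_i=1$.

| Statistic | Dependence | $\delta_0$ | $\delta_\infty$ |
|---|---|---|---|
| $X_{K:n}$ | independence | $\big(e_{k_-}(\gamma)/\binom n{k_-}\big)^{1/k_-}$ | $\mathcal A_1(n-k_++1)$ |
| $X_{K:n}$ | Gumbel survival copula, $\theta\ge2$ | $\mathbb E\eta_\gamma^{-1}/\mathbb E\eta_1^{-1}$ | $\mathcal A_\theta(n-k_++1)$ |
| $X_{1:N}$ | Gumbel survival copula, $\theta\ge1$ | $\mathcal B_\theta$ | $\mathcal A_\theta(m)$ |
| $X_{1:N}$ | Joe survival copula, $\theta\ge1$ | $\mathcal B_\theta$ | $\mathcal A_1(m)$ |
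| $X_{N:N}$ | Gumbel copula, $\theta\ge1$ | $(\mathbb E\Gamma^\rho)^{1/\rho}$ | $\gamma_*$ |
| $X_{N:N}$ | Joe copula, $\theta\ge1$ | $(\mathbb E\Gamma^m)^{1/m}$ | $\gamma_*$ |

In the first two rows, $K$ is any independent index. In the last four, Assumption 3.1 is in force. Its ordered design means that $\gamma_i$ increases in $i$ for minima and decreases for maxima.

**Theorem 3.6.** *Fix a row of the table. Let $X$ and $Y$ be its statistic for samples $X_i\sim\text{Kw-G}(\alpha,\gamma_i;G)$ and $Y_i\sim\text{Kw-G}(\alpha,\delta;G)$. Let $Y^\circ$ be the same statistic for standard exponential margins.*

*(a) $Y\le_{st}X$ if and only if $\delta\ge\delta_0$, and $X\le_{st}Y$ if and only if $\delta\le\delta_\infty$. For $\delta_\infty<\delta<\delta_0$, the difference $F_X-F_Y$ changes sign once, from positive to negative.*

*(b) If $t\,r_{Y^\circ}(t)$ is increasing, then $Y\le_{hr}X$ if and only if $\delta\ge\delta_0$.*

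*(c) If $t\,\tilde r_{Y^\circ}(t)$ is decreasing, then $X\le_{rh}Y$ if and only if $\delta\le\delta_\infty$.*

*The shape conditions in (b) and (c) are necessary for these equivalences to hold for all parameter values.*

*Proof.* The three orders are invariant under the increasing map $\tau$, so we may take exponential margins. Write $F_X(t)=F_{Y^\circ}(M(t))$, and note that $F_Y(t)=F_{Y^\circ}(\delta t)$. Theorems 3.3 and 3.5 give $Y^\circ\le_*X$, so $M(t)/t$ decreases. Part (a) follows once its limits at $0$ and $\infty$ are identified as $\delta_0$ and $\delta_\infty$.

As $t\to0$, the leading terms of $F_X(t)$ are as follows.

- In row 1, the leading term is $P(K=k_-)\,e_{k_-}(\gamma)\,t^{k_-}$.
- In row 2, $X=\eta_\gamma W^{-1/\theta}$, and the stable tail satisfies $P(W^{1/\theta}>y)\sim c/y$. Since $\mathbb E\eta_\gamma^{-1}<\infty$, dominated convergence gives $ct\,\mathbb E\eta_\gamma^{-1}$.
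- In rows 3 and 4, expanding the copula gives $t\,\mathbb E(\sum_{i\in S_N}\gamma_i^\theta)^{1/\theta}$.
- In rows 5 and 6, it gives $P(N=m)\,t^\rho\,\mathbb E\Gamma^\rho$ and $P(N=m)\,\theta^{m-1}t^m\,\mathbb E\Gamma^m$, respectively.

Comparison with the case $\gamma_i\equiv1$ gives the stated $\delta_0$.

Next let $t\to\infty$. The probability that all units of a set $S$ survive equals $\exp(-t(\sum_S\gamma_i^\theta)^{1/\theta})$ under the Gumbel survival copula. Under the Joe survival copula, it is asymptotic to $\theta^{|S|-1}\exp(-t\sum_S\gamma_i)$. In rows 1–4, the exponential rate of $\bar F_X$ is the least such rate over the sets whose survival can keep the statistic above $t$. In rows 5 and 6, the rate is $\gamma_*$ by the union bound. Dividing by the rate for $\gamma_i\equiv1$ gives $\delta_\infty$.

The passage to (b) and (c) is a standard argument; compare Shaked and Shanthikumar (2007, Theorem 3.B.20). We have $tM'(t)\le M(t)$. If $\delta\ge\delta_0$, then $M(t)\le\delta t$, and
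$$t\,r_X(t)\le M(t)\,r_{Y^\circ}(M(t))\le\delta t\,r_{Y^\circ}(\delta t)=t\,r_Y(t).$$
If $\delta\le\delta_\infty$, then $M(t)\ge\delta t$, and the same chain holds for $\tilde r$. The converses follow from (a).

Finally, take $\gamma_i\equiv1$. The hazard rate comparison for all $\delta\ge1$ then says exactly that $t\,r_{Y^\circ}(t)$ increases. The argument for $\tilde r$ is the same. ∎

**Remark 3.3.** In row 3, the condition in (b) has a simple sufficient form. Here $Y^\circ$ is exponential with random rate $L=N^{1/\theta}\ge\rho$. Thus $(t\,r_{Y^\circ})'=\mathbb E_tL-t\operatorname{Var}_tL$, where the subscript denotes the law tilted by $e^{-tL}$. Since $xe^{-x}\le1/e$,
$$t\operatorname{Var}_tL\le\frac{\mathbb E\big[t(L-\rho)^2e^{-t(L-\rho)}\big]}{P(N=m)}\le\frac{\mathbb EL-\rho}{e\,P(N=m)}.$$
So the condition holds whenever $\mathbb E(N/m)^{1/\theta}\le1+e\,P(N=m)$.

Two counterexamples show that the enrolment order and the shape condition matter even under independence.

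**Counterexample 3.1.** Take independent exponentials with rates $(\gamma_1,\gamma_2)=(2,1)$, enrolled in this order, and let $N$ be uniform on $\{1,2\}$. For the random minimum, $M(t)/t$ tends to $5/3$ at $0$ and to $2$ at $\infty$. So $Y^\circ\le_*X$ fails.

**Counterexample 3.2.** Take independent exponentials with $\gamma_i\equiv1$ and $\delta=2$, and let $N$ be uniform on $\{1,21\}$. For the random minima,
$$r_X(0.1)=1+\frac{20}{1+e^2}>3.3,\qquad r_Y(0.1)=2+\frac{40}{1+e^4}<2.8.$$
Thus $Y\le_{st}X$ holds but $Y\le_{hr}X$ fails. In particular, Theorem 3.7 in the arXiv version of Das and Balakrishnan (2025) needs an additional hypothesis on $N$.

## 4. Applications

### 4.1. Biostatistics

In a first-activation model, relapse occurs at the earliest of $N$ latent times. Let these be Kw-G with $\gamma=(1,2,3,4,5)$, enrolled in this order, and with a Gumbel survival copula having $\theta=2$. Let $N$ take the values $3,4,5$ with probabilities $1/5,2/5,2/5$. Remark 3.3 applies, because $\mathbb E(N/3)=1.4<1+e/5$.

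By Theorem 3.6, the homogeneous model with parameter $\delta$ bounds the relapse hazard from above at all times if and only if
$$\delta\ge\frac{\sqrt{14}+2\sqrt{30}+2\sqrt{55}}{\sqrt3+4+2\sqrt5}\approx2.894.$$
This threshold does not depend on $\alpha$ or $G$.

### 4.2. Transportation theory

A shipment contains $N\ge k$ defective packs drawn at random from a Kw-G stock with unequal $\gamma_i$. It is lost when $k$ of them fail. Suppose that a homogeneous model is calibrated to give the correct loss probability at a distance $x_0$.

Under independence, or a Gumbel survival copula with $\theta\ge2$, Theorem 3.6(a) shows that this model bounds the loss probability from below before $x_0$ and from above after $x_0$. For every other completely monotone Archimedean survival copula, Theorem 3.3 shows that this conclusion fails for some stock, some $k$ and some $x_0$, even with nonrandom $N$.

## 5. Concluding remarks

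For an infinite exchangeable sequence with finite variance, unequal shifts can always increase the dispersion of every order statistic only if the dependence is a common shift. For exponential margins with a completely monotone Archimedean survival copula, this leaves exactly the Gumbel copulas with $\theta\in\{1\}\cup[2,\infty)$. In those models, passing to a random subsample of random size requires no further condition.

Three questions are not settled here. Outside the Archimedean class, we have not determined which log-concave pairs $(T,\xi_1)$ have property (R). For generators other than Gumbel and Joe, a gap remains between the two parts of Theorem 3.4. Finally, we have not obtained thresholds for the likelihood ratio order, or for the directions opposite to those in Theorem 3.6(b) and (c).
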